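# Edge effects in resample-smoothed Voronoi intensity estimation: exact rates and location-dependent thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resample-smoothing averages Voronoi intensity estimates over independent thinnings of a point pattern. We study how far this estimator can be improved by a non-random choice of retention probabilities. We consider a Poisson process with intensity $nf$, where $f$ is bounded away from zero and $\beta$-Hölder, $0<\beta\le2$. The study region is a convex polytope in $\mathbb R^d$, or a linear network ($d=1$) with a junction or a dead end. If the retention probabilities are spatially constant and exceed a large multiple of $1/n$, the mean integrated square error is at least of order $n^{-1/(d+1)}$ for every such $f$, even when different probabilities are combined. An explicit retention function, which thins less near the boundary, achieves $n^{-2\beta/(2\beta+d)}+n^{-1/d}$. This is the minimax rate on networks and, for $\beta\le1$, in the plane. For $d\ge2$, the term $n^{-1/d}$ is optimal among retention functions which, near some point of a facet, depend only on the distance to the boundary and are at least $n^{\gamma-1}$ for a fixed $\gamma>0$. This last bound concerns the worst case over a fixed, sufficiently wide range of constant intensities.

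## 1 Introduction

The Voronoi estimator of an intensity function (Ord, 1978; Barr and Schoenberg, 2010) spreads a unit mass evenly over the cell of each data point. It adapts to the local point density, but its variance is large. Moradi et al. (2019) reduced the variance by *resample-smoothing*: the pattern is thinned $m$ times with retention probability $p$, and the rescaled Voronoi estimates are averaged. They proved unbiasedness for stationary processes and bounded the bias for Poisson processes on all of $\mathbb R^d$.

Their discussion raises three further matters. They suggest that the smoothing removes a good part of the edge effects. They propose a sequential estimator which combines several values of $p$. Finally, they mention retention functions $p(u)$, leaving open whether these have any statistical benefit and how they should be chosen. We show that the three matters are closely linked. Edge effects impose a slow rate which no combination of constant probabilities improves, while a retention function improves it by a power of the sample size.

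That boundaries slow down kernel estimators is classical (Cline and Hart, 1991), and reducing the bandwidth near the boundary is a known remedy (Dai and Sperlich, 2010). Zhao and Lai (2022) analysed boundary effects for nearest neighbour density estimators. For Voronoi cells, the closest work we know of is by Koufos and Dettmann (2019), who computed moments of the area of a planar cell near a boundary. Biscio and Lavancier (2025) obtained minimax rates for forests of tessellations generated independently of the data. These results do not apply here, since the estimator involves reciprocal sizes of cells generated by the data. As it loses no mass across the boundary, even the existence of an edge bias has to be proved.

Our lower bounds rest on two ideas. For constant probabilities, a single test function detects the edge bias with the same sign at all amounts of thinning, so the biases of different thinnings cannot cancel. For retention functions, near-unbiasedness at many intensity levels forces the function to be regular on the scale of the cells. At a high intensity level it then looks constant, and the edge bias returns.

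Section 2 fixes the setting, Section 3 states the results and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Study regions

The study region $W$ is one of the following.

- A convex polytope with non-empty interior in $\mathbb R^d$, $d\ge2$, with boundary $\partial W$.
- A connected linear network with finitely many segments, equipped with shortest path distance and arc length. Here $d=1$, and $\partial W$ is the set of vertices of degree other than two, which we assume non-empty.

We write $d(u,v)$ for distance, $B(u,r)$ for closed balls and $|\cdot|$ for measure. Put $t(u)=\min\{d(u,\partial W),r_0\}$, where $r_0>0$ is a small constant. Then $B(u,t(u))$ is isometric to a Euclidean ball.

We fix a small boundary patch $U$. For a polytope, choose coordinates centred in the relative interior of a facet, so that $W$ agrees locally with the half-space $H=\mathbb R^{d-1}\times[0,\infty)$. Let $U=[-r_*,r_*]^{d-1}\times[0,r_*]$, with $r_*\le r_0$ both so small that the hyperplanes of the other facets are further than $r_0$ from $U$. For a network, $U$ is a ball of small radius $r_*$ about a vertex of degree $q\ne2$, and $H$ is the star of $q$ half-lines. In both cases we write $u=(z,t)\in U$, where $z$ is the nearest boundary point and $t$ the distance to it.

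### 2.2 Intensity functions

Let $X$ be a Poisson process on $W$ with intensity $\rho=nf$. For $0<\beta\le2$ and $0<f_-<1$, let $\mathcal F$ consist of the functions $f:W\to[f_-,1]$ with
$$|f(u)-f(v)|\le d(u,v)^{\min(\beta,1)}.$$
If $\beta>1$, we also require $\nabla f$ to be $(\beta-1)$-Hölder with constant one on each component of $W\setminus\partial W$. The constants $c,C>0$ may change from line to line. They depend only on $W$, $U$, $\beta$, $f_-$ and other quantities declared fixed.

### 2.3 Resample-smoothing

For a pattern $Y$, let $\mathcal V_x$ be the Voronoi cell with nucleus $x\in Y$, and let $C_u$ be the cell containing $u$. The Voronoi estimator is $\xi(u;Y)=1/|C_u|$, with $\xi=0$ if $Y$ is empty. Its integral equals the number of points of $Y$.

Given $p:W\to(0,1]$, let $X_p^1,\dots,X_p^m$ be independent thinnings of $X$ with retention function $p$. Each has intensity $p\rho$, and we set
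$$\widehat\rho_{p,m}(u)=\frac1m\sum_{j=1}^m\frac{\xi(u;X_p^j)}{p(u)}.\tag{1}$$
For constant $p$ this is the estimator of Moradi et al. (2019). Their sequential estimator uses constants $p_1,\dots,p_m$:
$$\widetilde\rho(u)=\frac1m\sum_{j=1}^m\frac{\xi(u;X_{p_j}^j)}{p_j}.\tag{2}$$

All smoothing parameters are non-random. We divide (1) and (2) by $n$ and regard them as estimators of $f$. Their mean integrated square error is $\mathrm{MISE}=\mathrm{IV}+\mathrm{ISB}$, the sum of the integrated variance and the integrated square bias.

## 3 Edge effects of resample-smoothing

### 3.1 Theoretical properties

#### 3.1.1 Bias

Let $b(t)$ be the mean of $\xi(u;Y)$ for a unit rate Poisson process $Y$ on $H$, where $u$ is at distance $t$ from the boundary or from the centre of the star.

**Lemma 1.** *We have $|b(t)-1|\le Ce^{-ct^d}$, and $b\ne1$ throughout some interval. More precisely:*

*(a) If $d=1$, then*
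$$b(0+)=\int_0^\infty(1+y/q)^{-1}(1+y/2)^{-q}\,\mathrm dy,$$
*which equals $2\log2$ for $q=1$ and is less than $1$ for $q\ge3$.*

*(b) If $d\ge2$, then $b(t)<1$ for all large $t$, and $b(t)>1$ for some $t$.*

Thinning therefore stretches the edge bias over a layer of width $(np)^{-1/d}$ without reducing its height. Junctions have this effect too, so it is present on networks without dead ends.

#### 3.1.2 Variance

A narrow bias layer has to be paid for in variance, however the thinnings are combined.

**Theorem 1.** *There are $k_0,c>0$ such that, for all $n$, all $f\in\mathcal F$, all $m\ge1$ and all $p_1,\dots,p_m\in[k_0/n,1]$, the estimator (2) satisfies*
$$\mathrm{IV}\cdot\mathrm{ISB}^{\,d}\ge c/n\qquad\text{and}\qquad\mathrm{MISE}\ge c\,n^{-1/(d+1)}.$$

The bound holds for each individual $f$, including constants, and the parameters may be chosen with knowledge of $f$. The condition $np_j\ge k_0$ excludes thinnings which retain only a few points.

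The product form is consistent with the homogeneous planar simulation of Moradi et al. (Table 1 of the arXiv version, $m=400$). As $p$ runs from $0.1$ to $1$, IV changes there by a factor of about 11, and $\mathrm{IV}\cdot\mathrm{ISB}^2$ by a factor of about 2.4.

### 3.2 Choosing the retention function

Retaining more points near the boundary narrows the bias layer, but the variation of $p$ creates a bias of its own. To balance the two we use a smooth version $\tau$ of $t$.

Fix a smooth non-decreasing function $\chi$ on $[0,\infty)$ which equals the identity near zero and is constant on $[r_0,\infty)$. On a network let $\tau=\chi(t)$. On a polytope let $\tau=(\sum_F1/\chi(t_F))^{-1}$, where $t_F$ is the distance to the hyperplane of the facet $F$. Then
$$ct\le\tau\le Ct,\qquad|\nabla\tau|\le C,\qquad|\nabla^2\tau|\le C/\tau,$$
and on $U$ the function $\tau$ depends only on $t$. Define
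$$p_n(u)=\tfrac12\,n^{-2\beta/(2\beta+d)}+\tfrac12\big(1+n^{1/d}\tau(u)\big)^{-4d/(d+4)}.\tag{3}$$

**Theorem 2.** *For large $n$, all $f\in\mathcal F$ and all $m\ge1$, the estimator (1) satisfies the following.*

*(a) With the constant $p=\max\{n^{-2\beta/(2\beta+d)},n^{-1/(d+1)}\}$, we have $\mathrm{MISE}\le C(p+1/m)$.*

*(b) With the retention function (3),*
$$\mathrm{MISE}\le C\big(n^{-2\beta/(2\beta+d)}+n^{-1/d}+1/m\big).$$

One might hope that a more ingenious function of the distance would cancel the edge bias. The next result rules this out, without assuming continuity or monotonicity.

**Theorem 3.** *Let $d\ge2$ and fix $\gamma\in(0,1)$. There are $a_0\in(0,1)$ and $c>0$ such that the following holds for large $n$. Let $p:W\to(0,1]$ be measurable, and suppose that on $U$ it depends only on $t$ and satisfies $np\ge n^\gamma$. Then there is a constant function $f\equiv a\in[a_0,1]$ for which (1) has $\mathrm{ISB}\ge c\,n^{-1/d}$ for every $m$.*

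**Corollary 1.** *Let $f_-$ be sufficiently small. Minimise $\sup_{f\in\mathcal F}\mathrm{MISE}$ over $m$ and over retention probabilities which are at least $n^{-5/6}$. For constant probabilities, in (1) or (2), the infimum has exact order*
$$n^{-2\beta/(2\beta+d)}+n^{-1/(d+1)}.$$
*For retention functions in (1), required when $d\ge2$ to depend only on $t$ in $U$, it has exact order*
$$n^{-2\beta/(2\beta+d)}+n^{-1/d}.$$

Some cases of practical interest are listed below.

| Setting | Constant retention | Retention function (3) | Minimax rate |
|---|---|---|---|
| Network, $\beta=1$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| Network, $\beta=2$ | $n^{-1/2}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| Plane, $\beta=1$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Plane, $\beta=2$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-2/3}$ |

## 4 Discussion and future work

For Lipschitz and smoother intensities, the rate of resample-smoothing with constant retention is set by the boundary. The function (3), which uses only $n$, $\beta$ and the geometry of $W$, removes this loss on networks. In higher dimensions it removes as much of it as any function covered by Theorem 3 can.

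We have not treated non-Poisson processes, or parameters selected from the pattern, as in cross-validation. Nor do we know whether Theorem 3 extends to retention functions which vary arbitrarily along the boundary, since its proof uses invariance under translations parallel to a facet.

## A Appendix

### A.1 Auxiliary results

Here a *space* means $W$, $H$ or $\mathbb R^d$. In each of them, balls of radius $r$ have measure of order $r^d$, up to the diameter of the space. A cell contains a shortest path from its nucleus to each of its points. Let $Y$ be a Poisson process with intensity $\lambda$. Write $R_u=d(u,Y)$ and $\Delta_u=\operatorname{diam}C_u$, both infinite if $Y$ is empty.

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1),
$$\mathbb E\sum_{x\in Y}G(x,Y\setminus\{x\})=\int\mathbb E\,G(x,Y)\,\lambda(x)\,\mathrm dx.$$
We also use that $\mathbb E\xi(u)=\lambda$ for constant $\lambda$ on $\mathbb R^d$ (Moradi et al., 2019, Theorem 1). The first lemma is a standard stabilisation argument (cf. Penrose, 2007).

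**Lemma 2.** *(a) The pattern $Y\cap B(u,3r)$ determines whether $\Delta_u<r$ and, if so, determines $C_u$.*

*(b) If every ball of radius $r/16$ centred in $B(u,r)$ has expected count at least $M$, then $\mathbb P(\Delta_u\ge r)\le Ce^{-M}$. The same holds for $Y\cup\{u\}$.*

*Proof.* (a) If $R_u>r$, then $\Delta_u>r$. Otherwise each $v\in B(u,r)$ is closer to the nucleus of $C_u$ than to any point outside $B(u,3r)$. Hence $C_u\cap B(u,r)$ is determined, which suffices because $C_u$ is connected.

(b) Take an $r/16$-net of $B(u,r)$ of bounded cardinality. With probability at least $1-Ce^{-M}$, every $v\in B(u,r)$ is within $r/8$ of $Y$. Then $C_u$ has no point at distance exactly $r/2$ from its nucleus, so $\Delta_u<r$. ∎

Put $\kappa=1+1/(4d)$, and let $\|\cdot\|_\kappa$ be the norm of $L^\kappa(\mathbb P)$.

**Lemma 3.** *(a) If $\lambda\le\Lambda$ everywhere and $\Lambda\ge1$, then $\|\xi(u)\|_\kappa\le C\Lambda$.*

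*(b) If $h\le1$ and $\lambda\le Ch^{-d}$ on $B(x,h)\subseteq W$, then the cell of $x$ in $Y\cup\{x\}$ satisfies*
$$\big\||\mathcal V_x|^{-1}\big\|_\kappa\le Ch^{-d}\big(1+(h/t(x))^{1/2}\big).$$

*Proof.* Let $\delta_1\le\delta_2$ be the distances from a nucleus $x$ to its two nearest neighbours. For $\delta\le\min(\delta_1,1)$ and $v\in\mathcal V_x$,
$$|\mathcal V_x|\ge c\,\delta^{d-1}\max\{\delta,d(x,v)\}.\tag{4}$$
Indeed, the cell contains $B(x,\delta/2)$ and a path to $v$. In a convex space, $B(x,\delta/2)$ contains a Euclidean ball of radius $c\delta$, and the cell contains the convex hull of that ball and $v$.

(a) With $\delta=\min(\delta_1,1)$, (4) gives $\xi(u)\le C\delta^{-(d-1/2)}R_u^{-1/2}$. Given the nucleus, the other points form a Poisson process outside $B(u,R_u)$. So both $\mathbb P(R_u<r)$ and $\mathbb P(\delta<r\mid x)$ are at most $C\Lambda r^d$. It remains to note that $\kappa(d-1/2)<d$ and $\kappa/2<d$.

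(b) Moving from $x$ directly away from its nearest neighbour shows that $\mathcal V_x$ contains a point at distance $\min(\delta_2,t(x))/2$ from $x$. Truncate $\delta_1$ and $\delta_2$ at $h$. By (4),
$$|\mathcal V_x|^{-1}\le C\delta_1^{-(d-1/2)}\big(\delta_2^{-1/2}+t(x)^{-1/2}\big).$$
We have $\mathbb P(\delta_j<rh)\le Cr^{jd}$ for $j=1,2$. Hölder's inequality now gives the claim, since $1/\kappa>(1-\frac1{2d})+\frac1{4d}$. ∎

**Lemma 4.** *Let two spaces $S,S'$, of diameter at least $\ell$, share a ball $B(u,\ell)$ up to isometry. On $S$, suppose that $\lambda\le\Lambda$ everywhere and that $\lambda=\lambda_0(1+w)$ on this ball, where $1\le\lambda_0=h^{-d}\le\Lambda$ and*
$$|w(v)|\le\min\{1/2,\ \varepsilon(1+d(u,v)/h)^2\}.$$
*Let $\lambda_0b_0$ be the mean of $\xi(u)$ under the constant intensity $\lambda_0$ on $S'$. Then*
$$|\mathbb E\xi(u)/\lambda_0-b_0|\le C\varepsilon+C(\Lambda/\lambda_0)e^{-c(\ell/h)^d}.$$
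*If $S'=\mathbb R^d$ and $|w(v)+w(2u-v)|\le\varepsilon'(1+d(u,v)/h)^2$, then $\varepsilon$ may be replaced by $\varepsilon^2+\varepsilon'$ in the conclusion.*

*Proof.* For $1\le j\le\ell/(3h)$, let $G_j=\xi(u)\mathbf 1\{(j-1)h\le\Delta_u<jh\}$. In both spaces this is the same function of the points in $B_j=B(u,3jh)$. By Lemmas 2 and 3 and Hölder's inequality, $\xi(u)-\sum_jG_j$ has mean at most $C\Lambda e^{-c(\ell/h)^d}$ in either space.

Let $\mathbb E_y$, $0\le y\le1$, refer to the intensity on $S'$ which is $\lambda_0(1+yw)$ on the ball and $\lambda_0$ elsewhere. Put $w_y=w/(1+yw)$ and
$$Z_y=\sum_{x\in Y\cap B_j}w_y(x)-\lambda_0\int_{B_j}w.$$
Differentiating the Poisson likelihood on $B_j$ gives
$$\partial_y\mathbb E_yG_j=\mathbb E_y[G_jZ_y],\qquad\partial_y^2\mathbb E_yG_j=\mathbb E_y\Big[G_j\Big(Z_y^2-\sum_{x\in Y\cap B_j}w_y(x)^2\Big)\Big].$$
If $N_j$ is the count in $B_j$, the same lemmas give $\mathbb E_y[G_j(N_j+j^d)^2]\le C\lambda_0e^{-cj^d}$. The two derivatives are therefore bounded by $C\lambda_0\varepsilon e^{-cj^d}$ and $C\lambda_0\varepsilon^2e^{-cj^d}$. Summing over $j$ proves the first claim.

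On $\mathbb R^d$, both $G_j$ and $\mathbb E_0$ are invariant under reflection in $u$. Only the even part of $w$ then contributes to the first derivative at $y=0$, and Taylor's formula proves the second claim. ∎

The last lemma is a Poisson analogue of Hoeffding's variance bound for U-statistics.

**Lemma 5.** *If $G$ depends only on the points in $B$ and $G(X_p)$ is square integrable, then*
$$\operatorname{Var}\mathbb E[G(X_p)\mid X]\le(\sup_Bp)\operatorname{Var}G(X_p).$$

*Proof.* Write $D_xG(Y)=G(Y\cup\{x\})-G(Y)$. The Fock space identity (Last and Penrose, 2017, Theorem 18.6) states that
$$\operatorname{Var}G(Y)=\sum_{j\ge1}\frac1{j!}\int\big(\mathbb ED_{x_1}\cdots D_{x_j}G(Y)\big)^2\prod_{i=1}^j\lambda(x_i)\,\mathrm dx_i.$$
The expected differences of $\mathbb E[G(X_p)\mid X]$ equal those of $G(X_p)$ multiplied by $\prod_ip(x_i)$. Apply the identity to $X$ and to $X_p$. The first integrand is then $\prod_ip(x_i)$ times the second, and both vanish outside $B^j$. ∎

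### A.2 Proofs

#### A.2.1 Proof of Lemma 1

The decay bound is Lemma 4 with $w=0$ and $\ell=t$.

(a) The cell containing the centre of the star has length $E_0/q+(E_1+\dots+E_q)/2$, with independent standard exponential variables $E_j$. Here $E_0/q$ is the distance to the nearest point, and $E_j$ is the further distance to the next point on ray $j$. The cell a.s. contains a neighbourhood of the centre. By Lemma 3(a), $b(0+)$ is thus its mean reciprocal length, which is the integral of the Laplace transform. For $q\ge3$ this integral is less than $\int_0^\infty(1+y/2)^{-q}\mathrm dy\le1$.

(b) Let $\mathbf e$ be the inward unit normal, $u=t\mathbf e$ with $t$ large, and $\omega$ the volume of the unit ball. Let $Y$ have unit rate on $\mathbb R^d$. We write $C_u,\xi$ for the cell and estimate at $u$ in $\mathbb R^d$, and $C^H,\xi^H$ for those of $Y\cap H$ in $H$. Thus $1-b(t)=\mathbb E(\xi-\xi^H)$. Put
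$$\alpha(y)=\min_{0\le\sigma\le1}\{(1-\sigma)^d+y\sigma^d\}=(1+y^{-1/(d-1)})^{1-d}.$$
The boundary can shrink the cell by cutting it, or enlarge it by hiding a neighbour. We show that the second effect dominates because $\alpha(2^{-d})<\alpha(1/2)$.

*Cutting.* Let $A$ be the event that $C^H$ meets $\partial H$, or $B(u,t)$ is empty, or $\operatorname{diam}C^H\ge Kt$. By Lemma 2 we can fix $K$ so that the last two events have probability at most $Ce^{-\omega t^d}$. Outside $A$, the two cells have the same nucleus and $C_u\subseteq C^H$, so $\xi\ge\xi^H$.

Suppose that only the first of the three events occurs, and take $v\in C^H\cap\partial H$. The nucleus has height at least $t-R_u$, so $v$ is at least this far from $Y\cap H$. Put $j=\lfloor R_u\rfloor$, and choose $v'$ within distance one of $v$ in a fixed grid on $\partial H$. The sets $B(u,j)$ and $B(v',(t-j-2)_+)\cap H$ are disjoint and a.s. empty. Their total volume is at least $\alpha(1/2)\omega(t-2)^d$, and there are $O(t^d)$ choices of $(j,v')$. Hence
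$$\mathbb P(A)\le\exp\{-\alpha(1/2)\omega t^d+O(t^{d-1})\}.\tag{5}$$

On $A$, the cell has a point at distance at least $t/2$ from its nucleus $x$. By (4),
$$\xi^H\le C\Big(1+\sum_{y\in Y\cap H,\ 0<|y-x|<1}|y-x|^{1-d}\Big).$$
Deleting a point other than $x$ preserves both the nucleus and the event $A$. Applying the Mecke formula in $y$, and using the local integrability of $|y|^{1-d}$, we obtain $\mathbb E[\xi^H\mathbf 1_A]\le C\,\mathbb P(A)$.

*Hiding.* Let $s=\sigma t$, where $\sigma\in(0,1)$ attains $\alpha(2^{-d})$. Let $A'$ be the event that $B(-\mathbf e,1)$ contains a point $y$ of $Y$, and that
$$H\cap\big(B(u,t-s+1)\cup B(\tfrac s2\mathbf e,\tfrac s2+11)\big)$$
contains exactly one point $x$, which lies in $B(s\mathbf e,1)$. Then
$$\mathbb P(A')\ge\exp\{-\alpha(2^{-d})\omega t^d-O(t^{d-1})\}.\tag{6}$$
On $A'$ the nucleus of $C^H$ is $x$. Every $v\in B((s/2-4)\mathbf e,1)$ satisfies
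$$|v-y|\le s/2-1<|v-x|\le s/2+6.$$
In particular $B(v,|v-x|)\subseteq B(\frac s2\mathbf e,\frac s2+11)$, so $v\in C^H$. On $A'\setminus A$, the set $C^H\setminus C_u$ therefore contains a unit ball, whence $\xi-\xi^H\ge ct^{-2d}$. By (5) and (6),
$$1-b(t)\ge ct^{-2d}\big(\mathbb P(A')-\mathbb P(A)\big)-C\,\mathbb P(A)>0$$
for large $t$.

Finally, consider the intensity $h^{-d}$ on the unit cube. Let $t_1\le t_2$ be the distances from $u$ to its two nearest facets. Lemma 4 gives $h^d\mathbb E\xi(u)=b(t_1/h)+O(e^{-c(t_2/h)^d})$. Integrating and using preservation of mass, we get
$$0=2dh\int_0^\infty(b(t)-1)\,\mathrm dt+O(h^2).$$
So the integral vanishes, and $b>1$ somewhere. ∎

#### A.2.2 Proof of Theorem 1

We may assume that $\beta\le1$. By Lemma 1, the Mellin transform
$$M(s)=\int_0^\infty(b(t)-1)t^{s-1}\,\mathrm dt$$
is analytic for $\operatorname{Re}s>0$ and is not identically zero. Fix a real $s\in(0,\beta/2)$ with $M(s)\ne0$, and put
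$$h_j=(np_j)^{-1/d},\qquad\bar h=\Big(\frac1m\sum_{j=1}^mh_j^s\Big)^{1/s}.$$
These are all small when $k_0$ is large. It suffices to prove that
$$\mathrm{ISB}\ge c\bar h,\qquad\mathrm{IV}\ge c/(n\bar h^d).\tag{7}$$

*Bias.* For a single thinning, with $h=h_j$, the bias at $u=(z,t)\in U$ is
$$B_j(u)=f(z)\big\{b\big(tf(z)^{1/d}/h\big)-1\big\}+O(h^{\beta/2}).\tag{8}$$
For $t\le h^{1/2}$, this is Lemma 4 with $S'=H$, $\lambda_0=np_jf(z)$ and a small fixed $\ell$. For $t>h^{1/2}$, use $S'=\mathbb R^d$, $\lambda_0=np_jf(u)$ and $\ell=ct$, together with the decay of $b-1$.

For $\eta>0$, let $\varphi=\operatorname{sign}(M(s))(t+\eta)^{s-1}$ on $U$ and $\varphi=0$ elsewhere. Then $\int|\varphi|\le C$ and $\int\varphi^2\le C\eta^{2s-1}$. Moreover,
$$\int_0^\infty\{t^{s-1}-(t+\eta)^{s-1}\}\,\mathrm dt=\eta^s/s.$$
Since $b-1$ is bounded and decays rapidly, the integral over $t$ of $\varphi$ times the first term in (8) is
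$$|M(s)|f(z)^{1-s/d}h^s+O(\eta^s+h).$$
As $s<\beta/2$, we obtain $\int B_j\varphi\ge ch_j^s-C\eta^s$ for large $k_0$. Average over $j$ and let $\eta$ be a small fixed multiple of $\bar h$. The Cauchy–Schwarz inequality gives $\mathrm{ISB}\ge c\bar h^{2s}/\bar h^{2s-1}=c\bar h$.

*Variance.* Let $Y=X_{p_j}^j$, $h=h_j$ and $x\in W$. Let $Q$ be the least positive multiple $r$ of $h$ such that either $r\ge\operatorname{diam}W$ or every location in $B(x,4r)$ is within $r$ of $Y$. The net argument of Lemma 2 gives $\mathbb P(Q>kh)\le Ce^{-ck^d}$.

If $x$ is added to $Y$, its cell lies in $B(x,Q)$. The cells that change have nuclei in $B(x,2Q)$ and lie in $B(x,3Q)$. Thus $D_x\xi$ is supported in $B(x,3Q)$ and has $L^1$ norm at most $1+2\#(Y\cap B(x,2Q))$. Its integral is one. Hence, for Lipschitz $\psi$,
$$\Big|\mathbb E\int\psi\,D_x\xi-\psi(x)\Big|\le C\min\{\sup|\psi|,\ h\operatorname{Lip}\psi\}.\tag{9}$$

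Now let $\psi$ be a fixed smooth bump, rescaled to a ball of radius $\eta$ in $W\setminus\partial W$ and normalised by $\int\psi^2=1$. The sum $Z=\sum_{x\in X}\psi(x)$ has variance at most $n$. The Mecke formula and (9) give
$$\operatorname{Cov}\Big(\int\frac{\psi\,\xi(\cdot\,;Y)}{np_j},Z\Big)=\int\psi(x)f(x)\,\mathbb E\Big[\int\psi\,D_x\xi\Big]\mathrm dx\ge f_--C\min(1,h_j/\eta).$$
Bound the minimum by $(h_j/\eta)^s$, average over $j$, and let $\eta$ be a large fixed multiple of $\bar h$. Then $\int\psi\widetilde\rho/n$ has covariance at least $f_-/2$ with $Z$, so its variance is at least $f_-^2/(4n)$. There are at least $c\eta^{-d}$ such bumps with disjoint supports, and Bessel's inequality gives the second bound in (7). ∎

#### A.2.3 Proof of Theorem 2

Conditioning on $X$ shows that, with $\xi=\xi(u;X_p^1)$,
$$\operatorname{Var}\big(\widehat\rho_{p,m}(u)/n\big)\le(np(u))^{-2}\big\{\operatorname{Var}\mathbb E[\xi\mid X]+\mathbb E\xi^2/m\big\}.\tag{10}$$
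We also use that $|\{u:t(u)<r\}|\le Cr$.

(a) Put $h=(np)^{-1/d}$. Lemma 4 with $\ell=ct(u)$ bounds the absolute bias by $C(h^\beta+e^{-c(t(u)/h)^d})$. Thus $\mathrm{ISB}\le C(h^{2\beta}+h)\le Cp$. Since $\int\xi^2=\sum_x|\mathcal V_x|^{-1}$, the Mecke formula and Lemma 3(b) give $\mathbb E\int\xi^2\le C(np)^2$. By (10) and Lemma 5, $\mathrm{IV}\le C(p+1/m)$.

(b) Write $p=p_n$, $h(u)=(np(u))^{-1/d}$, $\tilde\tau=\tau+n^{-1/d}$ and $\theta=4d/(d+4)<d$. From (3),
$$h^{2\beta}+(h/\tilde\tau)^4\le Cp,\qquad|\nabla p|\le Cp/\tilde\tau,\qquad|\nabla^2p|\le Cp/\tau^2,\tag{11}$$
and
$$p(v)\ge c\,p(u)\big(1+d(u,v)/h(u)\big)^{-\theta}.\tag{12}$$
In particular $h\le C\tilde\tau$, and $p$ is comparable to $p(u)$ on $B(u,c\tilde\tau(u))$. Let $\ell(u)$ be a sufficiently small fixed multiple of $\tau(u)$.

*Bias.* If $\tau(u)\le n^{-1/d}$, then $p(u)\ge c$ and the bias is bounded, by Lemma 3(a). Otherwise apply Lemma 4 with $\lambda=npf$, $\lambda_0=\lambda(u)$ and $\Lambda=n$. At distance $r\le\ell(u)$ from $u$, we have $|w|\le C(r/\tau+r^{\min(\beta,1)})$, and the even part of $w$ is bounded by $C(r^2/\tau^2+r^\beta)$. The absolute bias is therefore at most
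$$C\big\{(h/\tau)^2+h^\beta+p^{-1}e^{-c(\tau/h)^d}\big\}.$$
With $y=n^{1/d}\tilde\tau(u)$, we have $p\ge y^{-\theta}/2$ and $(\tau/h)^d\ge cy^{d-\theta}$. Together with (11), this bounds each term by $C\sqrt{p(u)}$. Hence $\mathrm{ISB}\le C\int p$.

*Variance.* Split $\xi$ according to whether $\Delta_u<\ell(u)/3$. Lemmas 2(a) and 5 give
$$\operatorname{Var}\mathbb E[\xi\mid X]\le Cp(u)\,\mathbb E[\xi^2;\Delta_u<\ell(u)/3]+2\,\mathbb E[\xi^2;\Delta_u\ge\ell(u)/3].$$
Let $x$ be the nucleus of $C_u$. On the first event $p(u)\le Cp(x)$, and on the second $\Delta_u\ge c\tau(x)$. Integrating (10) cell by cell, and using (12) and the Mecke formula, we get
$$\mathrm{IV}\le C\int_W\mathbb E\Big[\frac{h(x)^d}{|\mathcal V_x|}\Big(1+\frac{\Delta_x}{h(x)}\Big)^{2d}\Big(p(x)+\frac1m+\mathbf 1\{\Delta_x\ge c\tau(x)\}\Big)\Big]\mathrm dx,$$
where $x$ has been added to the thinned process.

By (12) and Lemma 2(b), $\mathbb P(\Delta_x\ge rh(x))\le Ce^{-cr^{d-\theta}}$. Any fixed positive power of $\mathbb P(\Delta_x\ge c\tau(x))$ is therefore at most $C\min\{1,(h/\tau)^4\}\le Cp(x)$. Hölder's inequality and Lemma 3(b), applied with radius $ch(x)$, yield
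$$\mathrm{IV}\le C\int_W\big(1+(h/t)^{1/2}\big)(p+1/m)\le C\Big(\int p+n^{-1/d}+1/m\Big).$$
Here we used $h/t\le C(1+n^{-1/d}/t)$.

Finally, $\int(1+n^{1/d}\tau)^{-\theta}$ is $O(n^{-1/d})$ for $d\ge2$, where $\theta>1$. For $d=1$ it is $O(n^{-4/5})$, and $n^{-4/5}\le n^{-2\beta/(2\beta+1)}$. ∎

#### A.2.4 Proof of Theorem 3

For a measure or density $\nu$ on $[0,\infty)$, consider the Poisson process on $H$ with intensity measure $\mathrm{Leb}_{d-1}\otimes\nu$, and put $T\nu(t)=\mathbb E\xi(t\mathbf e)$. Write $I(t,r)=[t-r,t+r]\cap[0,\infty)$.

The bias does not depend on $m$. Suppose that the theorem fails. Then, for each integer $i\ge2$, there are $n\ge i^{4/\gamma}$ and an admissible $p$ such that $\mathrm{ISB}\le i^{-5}n^{-1/d}$ for all $f\equiv a\in[i^{-2},1]$.

Let $g(t)$ be the value of $np$ at height $t$ in $U$, extended by $n^\gamma$ for $t>r_*$. Then $n^{\gamma/2}\le ag\le n$. By Lemmas 2 and 3, on the patch $U/2$ the cells of diameter at least $r_*/8$ contribute less than any negative power of $n$ to $\mathbb E\xi$. We may thus replace $W$ by $H$, and obtain
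$$\int_0^{r_*/2}\Big(\frac{T(ag)}{ag}-1\Big)^2\mathrm dt\le\frac Ci\,n^{-1/d},\qquad i^{-2}\le a\le1.\tag{13}$$

For $\nu=ag\,\mathrm dt$, define the local scale $\sigma(t)$ by
$$\sigma(t)^{d-1}\,\nu\big(I(t,\sigma(t))\big)=1.$$
It is 1-Lipschitz and lies between $(2n)^{-1/d}$ and $n^{-\gamma/(2d)}$. By (13), the set $E=\{t<r_*/2:T\nu(t)>2ag(t)\}$ has length at most $C\inf\sigma/i$.

**Step 1: the profile has no gaps.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for large $i$, all $a\in[i^{-2},1]$ and all $t\le r_*/4$,*
$$\nu(I)\ge c_\epsilon\,\sigma(t)^{1-d}\quad\text{for every interval }I\subseteq I(t,2\sigma(t))\text{ of length }\epsilon\sigma(t).\tag{14}$$

Take $\sigma(t)$ as the unit of length, so that $|E|\le C/i$. Let $t_0$ be the midpoint of $I$ and $u=t_0\mathbf e$. For a cell $V$, let $A_V(s)$ be the $(d-1)$-volume of its section at height $s$. Both $T\nu(s)$ and the law of $C_u$ can be expressed as sums over the cells with nuclei above a unit horizontal cube. By horizontal stationarity, the weights are $A_V(s)/|V|$ and $A_V(t_0)$, respectively. Hence, for any horizontally invariant class $\mathcal A$ of cells,
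$$T\nu(s)\ge\mathbb E\Big[\mathbf 1\{C_u\in\mathcal A\}\frac{A_{C_u}(s)}{|C_u|\,A_{C_u}(t_0)}\Big].\tag{15}$$
If the heights in $V$ fill an interval $[y,y+L]$, concavity of $A_V^{1/(d-1)}$ gives
$$\frac{A_V(s)}{|V|}\ge\frac1L\Big(\frac{\min(s-y,\ y+L-s)}L\Big)^{d-1},\qquad y\le s\le y+L.\tag{16}$$

The slab with heights in $I(t,1)$ has unit mass per unit area, and these heights are within 3 of $t_0$. A horizontal net argument, as in Lemma 2(b), gives $K=K(d)$ such that $R_u\le K$ and $A_{C_u}(t_0)\le K$ with probability at least $3/4$.

We may assume that $\nu(I)$ is smaller than a suitable constant, since otherwise (14) holds. The probability that $B(u,K)$ contains a point with height in $I$ is then at most $1/8$. So, for large $i$, the following event $\Omega$ has probability at least $1/2$:

- $R_u\le K$ and $A_{C_u}(t_0)\le K$;
- the height range of $C_u$ contains one of the two halves of $I$;
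- in the original units, this range is shorter than $r_*/8$.

Let $\pi_j$, $j\ge0$, be the probability that $\Omega$ occurs and the height range has length in $[2^j,2^{j+1})$. One of $[t_0,t_0+2^{j-1}]$ and $[t_0-2^{j-1},t_0]$ lies in the range on a subevent of probability at least $\pi_j/2$. Let $J$ be the middle third of that interval. By (15) and (16), $T\nu\ge c\pi_j2^{-j}$ on $J$. Integrating over $J\setminus E$ gives $\nu(J)\ge c\pi_j$.

On this subevent, $C_u$ contains a point $v$ at the central height of $J$, so $|v-u|\ge2^{j-2}$. The open ball about $v$ of radius $|v-u|-K$ is empty. For large $j$, it contains the cylinder about $v$ with heights in $J$ and horizontal radius $|v-u|/2$. If $2^l\le|v-u|<2^{l+1}$, this cylinder contains one of a bounded number of fixed cylinders of radius $2^{l-2}$ with heights in $J$. Therefore
$$\pi_j\le C\sum_{l\ge j-2}\exp\{-c\pi_j2^{l(d-1)}\}.$$
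As $d\ge2$, this forces $\pi_j\le2^{-j/2}$ for all $j$ beyond a bound depending only on $d$.

Thus, with probability at least $1/4$, $\Omega$ occurs and the height range has length at most $C$. By (15) and (16), $T\nu\ge c\epsilon^{d-1}$ on the middle third of one half of $I$. Since $|E|<\epsilon/12$ for large $i$, (14) follows.

**Step 2: a limiting profile.** From now on, the unit of length is the value of $\sigma(0)$ for $a=1/i$. Let $\mu_i$ be the profile $g/i$ in these units, so that $\mu_i[0,1]=1$. The available profiles are $a\mu_i$ with $1/i\le a\le i$, and the original height $r_*/4$ becomes some $L_i\to\infty$. By (14), for large $i$,
$$\mu_i(I)\ge c_\epsilon\,\mu_i(I(t,r)),\qquad I\subseteq I(t,2r),\quad|I|=\epsilon r,\tag{17}$$
whenever $t\le L_i$ and $1/i\le r^{d-1}\mu_i(I(t,r))\le i$.

Fix $R>1$. For $1\le r\le R$, (17) gives $\mu_i[0,r]\le1/c_{1/R}$ as long as $r^{d-1}\mu_i[0,r]\le i$. By continuity in $r$, the value $i$ is not reached when $i$ is large. The masses of every fixed non-degenerate interval are therefore bounded above and, by (17), away from zero.

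Along a subsequence, $\mu_i$ converges vaguely to a measure $\mu$. It satisfies (17) for all $t$ and $r$, with different constants. Iterating this doubling property gives some $\zeta>0$ with
$$\mu(I(t,r))\le C(1+t)^Cr^\zeta,\qquad r\le1.\tag{18}$$
By Lemma 2(b), the cells of the limiting process are a.s. bounded.

**Step 3: convergence of the means.** *For each $a>0$, $T(a\mu_i)\to T(a\mu)$ locally in $L^1$.*

The Poisson processes converge in distribution. In the limit, a fixed location $u$ a.s. has a unique nearest point and a bounded cell. So $\xi(u)$ converges in distribution. It remains to bound $\int_0^{t_0}\mathbb E\,\xi(t\mathbf e)^{1+\varepsilon}\mathrm dt$ uniformly in $i$, for fixed $t_0\ge1$ and $\varepsilon=1/(8d)$.

Put $\nu=a\mu_i$. By stationarity and the Mecke formula, this integral is at most
$$\int_0^\infty\mathbb E\big[|\mathcal V_{t\mathbf e}|^{-\varepsilon};\ \mathcal V_{t\mathbf e}\text{ has a point of height at most }t_0\big]\,\nu(\mathrm dt),\tag{19}$$
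where $t\mathbf e$ has been added to the process.

For $t\le2t_0$, the bounded local masses give $\mathbb P(\delta_1<r)\le Cr^{d-1}$, $r\le1$. By (4), this range contributes a bounded amount. The range $t>L_i$ contributes $o(1)$, by (4) and Lemma 2(b), because the intensity in the original units lies in $[n^{\gamma/2},n]$.

Let $2t_0<t\le L_i$ and $\sigma=\sigma(t)$. Since $\mathbb P(\delta_1<r\sigma)\le Cr^{d-1}$ for $r\le1$, we have $\mathbb E|\mathcal V_{t\mathbf e}|^{-2\varepsilon}\le C\sigma^{-1/4}$.

Suppose that $\sigma\le t/4$ and that the cell contains a point $v=(v',v_d)$ with $v_d\le t_0$. The open ball about $v$ through $t\mathbf e$ is empty. At heights in $[t-2\sigma,t-\sigma]$, its sections have squared radius at least $|v'|^2+\sigma t/2$. They therefore contain the half-ball
$$\{y\in\mathbb R^{d-1}:|y|^2<\sigma t/2,\ \langle y,v'\rangle\ge0\},$$
which includes one of the $2^{d-1}$ orthants of the full ball. By (14), this event has probability at most $C\exp\{-c(t/\sigma)^{(d-1)/2}\}$. The same bound is trivial if $\sigma>t/4$.

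By the Cauchy–Schwarz inequality, the integrand in (19) is thus at most $C\sigma(t)^dt^{-d-1/8}$. For $R\ge1$, cover $[R,2R]$ by intervals $I(t,\sigma(t)/2)$ with overlap at most two. Each contributes at most $C\sigma(t)$ to $\int\sigma^d\,\mathrm d\nu$, and $\sigma(t)\le\sigma(0)+t\le CR$. Hence $\int_R^{2R}\sigma^d\,\mathrm d\nu\le CR$. Summing over dyadic $R$ bounds (19).

**Step 4: contradiction.** First, $T(a\mu)$ is positive and continuous on $[0,\infty)$. Positivity holds because cells are bounded. Also, $\xi$ is a.s. constant near any fixed $u$, and (4) gives
$$\xi(u)\le C\min(\delta_1,1)^{1-d}/R_u.$$
By (18), a ball of radius $r\le1$ at height $t$ has expected count at most $C(1+t)^Cr^{d-1+\zeta}$. Moreover, $R_u$ has all positive moments. Conditioning on the nucleus, as in Lemma 3(a), bounds a moment of $\xi(u)$ of order greater than one, locally uniformly in $u$. Continuity follows.

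By (13), $T(a\mu_i)/(aT\mu_i)\to1$ locally in measure. Step 3 and continuity now give
$$T(a\mu)=a\,T\mu\quad\text{on }[0,\infty),\text{ for every }a>0.\tag{20}$$

For a continuous, compactly supported function $\varphi$ of the height, the Mecke formula gives
$$\frac1a\int\varphi\,T(a\mu)\,\mathrm dt=\int\mathbb E\Big[\frac1{|\mathcal V_{t\mathbf e}|}\int_{\mathcal V_{t\mathbf e}}\varphi\Big]\mu(\mathrm dt).$$
As $a\to\infty$, the cells shrink to their nuclei. For $a\ge1$, Lemma 2(b) and (17) bound the integrand by $Ce^{-ct}$. The right-hand side therefore tends to $\int\varphi\,\mathrm d\mu$. By (20), $\mu$ has the continuous positive density $g_\infty=T\mu$.

Rescale the process with profile $a\mu$ by the factor $(ag_\infty(0))^{1/d}$. As $a\to\infty$, it converges to the unit rate process on $H$. Fatou's lemma and (20) give, for every $t$,
$$b(t)\le\liminf_{a\to\infty}\frac{T(a\mu)\big(t\,(ag_\infty(0))^{-1/d}\big)}{a\,g_\infty(0)}=1.$$
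This contradicts Lemma 1(b). ∎

#### A.2.5 Proof of Corollary 1

The choices in Theorem 2 are admissible for large $n$, which gives the upper bounds.

No estimator has worst-case MISE of smaller order than $n^{-2\beta/(2\beta+d)}$, by the following classical argument. Let $r=n^{-1/(2\beta+d)}$, and perturb the constant $(1+f_-)/2$ by bumps of height $\pm cr^\beta$ on $cr^{-d}$ disjoint balls of radius $r$. Changing one sign costs a Kullback–Leibler divergence of at most $Cnr^{2\beta+d}=C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any procedure misidentifies a fixed fraction of the signs on average. This gives $\mathrm{MISE}\ge cr^{2\beta}$ for one of these intensities.

The remaining terms follow from Theorem 1, and from Theorem 3 with $\gamma=1/6$ and $f_-\le a_0$. For $d=1$, the term $n^{-1/d}$ is already dominated by $n^{-2\beta/(2\beta+1)}$. ∎
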